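\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathsf P}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\pfend}{\hfill$\blacksquare$}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{asm}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{prob}{\bf Problem}

\begin{document}

\title{Polynomial-Time Resilient State Estimation at Any Fixed Noise Gain:
Linear Systems, Nonlinear Tracking, and a Tight Quadratic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complexity of state estimation from $p$ sensors, $q$ of which are attacked, is studied through the constant $M$ of $2q$-Lipschitz redundancy. If the data of each intact sensor are accurate to $\delta$ in the Euclidean norm, a search over $\binom pq$ subsets restores the data of every sensor to within $2M\delta$. It is shown that, for linear systems, a bound on $M$ is enough to avoid this search, at the price of squaring the noise gain. The error bound $4M(M+1)\delta$ is approached geometrically, and each round takes an expected number of convex programs that depends only on $M$, exponentially in a power of $M$. No decomposition, spectral condition, or observability is needed. For smooth, redundantly observable nonlinear systems with small noise, the same method tracks the state from a sufficiently accurate initial estimate. The squaring is unavoidable in the worst case. For every fixed integer $M>32$, an error below $M^2\delta/16$ is NP-hard to achieve for linear systems with scalar sensors, and unlimited offline design does not help unless integers can be factored by circuits of polynomial size.
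\end{abstract}

\section{Introduction}

Measurements in modern control systems are carried by shared networks, and an intruder who reaches some of the channels can replace their content at will. Resilient state estimation asks for an estimate whose error is independent of the falsified data, on the premise that at most $q$ of the $p$ sensors are affected. It is well understood when such an estimate exists: the state has to remain observable after any $2q$ sensors are deleted \cite{Fawzi,Chong15,Lee19,Kim19}. The obstacle is computational, since the standard estimators that work under this condition alone go through $\binom pq$ subsets of the sensors.

A second concern is noise. An attacker can move the estimate by a multiple of the noise level without being noticed, and a design is useful only if this multiple, the noise gain, is moderate. This paper relates the two concerns. For linear systems, and for nonlinear systems once the estimator is initialized, a bound on the noise gain turns out to be enough to remove the combinatorial search. The accuracy that has to be given up is determined up to a constant factor.

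\subsection{Related Work}

The reconstruction problem for linear systems is NP-hard in general \cite{Mao}, and the known efficient methods rely on additional structure. Convex relaxations and gradient methods need conditions stronger than redundant observability \cite{CandesTao,Fawzi,Shoukry16}. Voting needs each mode to be observable from $2q+1$ individual sensors \cite{Lee20,Mao}. For nonlinear systems, the estimators of \cite{Kim19,Chong20} enumerate subsets, and \cite{Shoukry15} prunes the enumeration with a satisfiability solver.

The closest work is that of Kim, Lee, Sandberg, and Johansson \cite{Source}. They introduce Lipschitz redundancy, observe that it permits attack identification without observability, and prove the error bound $(2M^2+M)\delta$ for an exhaustive search, where $M$ is the redundancy constant and $\delta$ the noise level. When the sensors can be arranged in $2q$-redundant groups $P_j$, they lower the number of cases to $\sum_j\binom{|P_j|}{q}$. Small groups need not exist. Moreover, a nontrivial group has at least $2q+1$ members, so this count is always exponential in $q$. We adopt their notion of redundancy and dispense with the groups.

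For linear scalar sensors, the least $M$ is the $2q$-height in Roth's theory of analog error-correcting codes \cite{Roth20}. Its computation is studied in \cite{Roth26}, and efficient decoders are available for special constructions \cite{WeiRoth}. We know of no earlier efficient decoder for all codes of bounded height.

Several of our tools have precedents. Adding violated constraints to a minimum-norm problem, and bounding their number by a margin, is the core-set technique of \cite{BenDavid,Badoiu}. An alternative between sampling and discarding appears in the clustering algorithm of \cite{Kumar}. A loss governed by a condition number is known for polynomial-time sparse regression \cite{Zhang}. Our lower bounds use the promise-problem argument of \cite{ESY} and the disjoint pairs of \cite{GS}.

\subsection{Contribution}

We first treat the case in which the attack-free data lie in a convex $2q$-Lipschitz redundant set, as they do for linear systems with this redundancy. We give a procedure that halves the error bound, down to the level $4M(M+1)\delta$, by solving convex programs (Theorem~\ref{thm:main}). With the Euclidean norm on the data of each sensor, the expected number of programs per halving is bounded in terms of $M$ alone. It does not grow with $p$, $q$, or the state dimension. A deterministic version needs a number of programs linear in $p$. The limiting error is within a factor of three of the bound proved in \cite{Source} for the exhaustive search.

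We then treat smooth, redundantly observable nonlinear systems (Theorem~\ref{thm:nonlinear}). If the noise is small and a coarse initial estimate is available, the procedure yields an exponentially convergent estimator whose gain is again proportional to $M^2$. A global search is thus needed at most once, at start-up.

Finally, we prove that the square cannot be improved (Theorem~\ref{thm:hard}). For fixed $M$, the best error bound that can be guaranteed over all linear systems with scalar sensors is
\[
\Theta(M)\,\delta\ \text{ with unlimited computation},\qquad
\Theta(M^2)\,\delta\ \text{ in polynomial time},
\]
provided that $\mathrm{P}\neq\mathrm{NP}$. If factoring is hard for circuits, the second line persists even when the estimator is designed offline, at any cost, for one given plant.

Our bounds on the number of programs grow very quickly with $M$, and they should be read as a complexity classification. They complement the voting results, which can be efficient when $M$ is large.

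\subsection{Organization}

Section~\ref{sec:pre} states the problem and relates $M$ to the optimal noise gain. Section~\ref{subsec:id} develops the identification method, Section~\ref{subsec:est} builds the nonlinear estimator on it, and Section~\ref{subsec:hard} proves the lower bounds. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} closes with open questions.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $[p]:=\{1,\dots,p\}$ and $\R^\NN:=\R^{n_1}\times\dots\times\R^{n_p}$. The components of $c\in\R^\NN$ are written $c_i\in\R^{n_i}$, and $c_I:=(c_i)_{i\in I}$ for $I\subset[p]$. The factors $\R^{n_i}$ carry either the Euclidean norm, in which case we set $\nu:=1$, or the infinity norm as in \cite{Source}, in which case $\nu:=\max_i n_i$. The chosen norm is written $\|\cdot\|$ and the Euclidean norm $\|\cdot\|_2$, so that
\begin{equation}\label{eq:norms}
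\|c_i\|\le\|c_i\|_2\le\sqrt\nu\,\|c_i\|.
\end{equation}
For partitioned vectors, $\|c_I\|:=\max_{i\in I}\|c_i\|$. The state space $\R^n$ carries any fixed norm, which is the infinity norm in Sections~\ref{subsec:hard} and~\ref{sec:ex}.

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t))+g(x(t))u(t),\qquad y(t)=h(x(t))+a(t)+v(t),
\end{equation}
with state $x\in\R^n$, known input $u$, output $y\in\R^p$, attack $a$, and bounded noise $v$.

{\bf Attack model:} An integer $q\ge1$ with $2q<p$ is known. There is an unknown set $I_0\subset[p]$ with $|I_0|\ge p-q$ such that $a_i\equiv0$ for $i\in I_0$. The sensors in $I_0$ are called {\it intact} and the others {\it attacked}. The signals added to the attacked sensors are arbitrary.

\begin{prob}\label{prob:est}
Using $u$ and $y$, construct an estimate $\hat x(t)$ whose error has a bound independent of $a$, at a cost that is polynomial in $n$, $p$, and $q$.
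\end{prob}

We count the cost in convex programs of polynomial size, much as \cite{Source} counts inspected subsets. Bit complexity is addressed in Corollary~\ref{cor:rounds} and Theorem~\ref{thm:hard}.

\subsection{Preliminaries}

As in \cite{Kim19,Source}, each sensor is first processed separately.

\begin{asm}\label{asm:obs}
For each $i\in[p]$, a known map $\Phi_i$ with values in $\R^{n_i}$ and a signal $\hat z_i(t)$ computed from $u$ and $y_i$ are available. There are known $t_0$ and $\delta\ge0$ such that $\|\hat z_i(t)-\Phi_i(x(t))\|\le\delta$ for all $i\in I_0$ and $t\ge t_0$.
\end{asm}

For uniformly observable systems, high gain observers provide such signals \cite[Assumption~1 and Proposition~1]{Source}. For linear systems, an observer for the part of the state seen by each sensor does so, with $\Phi_i$ linear. One may also simply take $\Phi_i=h_i$ and $\hat z_i=y_i$.

Let $\Phi:=(\Phi_i)_{i\in[p]}$. At a fixed time, the unknown vector $c^*=\Phi(x(t))$ and the data $\hat z$ satisfy
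\begin{equation}\label{eq:data}
\|\hat z_i-c_i^*\|\le\delta\qquad\text{for all } i\in I_0 .
\end{equation}
The following is \cite[Definition~2]{Source}, phrased for sets.

\begin{defn}\label{def:red}
A set $\CC\subset\R^\NN$ is {\it $2q$-Lipschitz redundant with constant $M\ge1$} if
\begin{equation}\label{eq:red}
\|c-c'\|\le M\|c_I-c'_I\|
\end{equation}
for all $c,c'\in\CC$ and all $I\subset[p]$ with $|I|\ge p-2q$. A map has this property if its image does.
\end{defn}

Injectivity of the map is not required. Two consequences of \eqref{eq:red} will be used repeatedly.

\begin{lem}\label{lem:basic}
Let $\CC$ be $2q$-Lipschitz redundant with constant $M$.
\begin{enumerate}
\item For any $c,c'\in\CC$, at least $2q+1$ indices satisfy $\|c_i-c_i'\|\ge\|c-c'\|/M$.
\item Let $c^*\in\CC$ and $\hat z$ satisfy \eqref{eq:data}. If $c\in\CC$ and $\|\hat z_i-c_i\|>\tau$ holds for at most $q$ indices, then $\|c-c^*\|\le M(\tau+\delta)$.
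\end{enumerate}
\end{lem}

{\it Proof:} 1) Otherwise the set $I$ of the remaining indices has $|I|\ge p-2q$ and $M\|c_I-c'_I\|<\|c-c'\|$. 2) At least $p-2q$ intact sensors satisfy $\|\hat z_i-c_i\|\le\tau$, and hence $\|c_i-c_i^*\|\le\tau+\delta$. Apply \eqref{eq:red} to them. \pfend

The next proposition is a version of a standard indistinguishability argument (compare \cite{Fawzi,Roth20}). It explains why we call $M$ the noise gain.

\begin{prop}\label{prop:gain}
Let $\CC$ be $2q$-Lipschitz redundant with constant $M$, and let $c^*\in\CC$ and $\hat z$ satisfy \eqref{eq:data}.
\begin{enumerate}
\item A search over $\binom pq$ subsets finds $c\in\CC$ with $\|c-c^*\|\le2M\delta$.
\item If $\CC$ is a nonzero subspace and $M$ is the least constant in \eqref{eq:red}, then every estimate of $c^*$ from $\hat z$ has worst-case error at least $M\delta$.
\end{enumerate}
\end{prop}

{\it Proof:} 1) Look for $I$ with $|I|=p-q$ and $c\in\CC$ with $\|\hat z_I-c_I\|\le\delta$. Such a pair exists, and Lemma~\ref{lem:basic}.2 applies with $\tau=\delta$.
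2) Choose $c\in\CC$ and $I$ with $|I|\ge p-2q$, $\|c_I\|=\delta$, and $\|c\|=M\delta$. Split $[p]\setminus I$ into two sets of size at most $q$. Let $\hat z$ equal $c$ on the first set, $-c$ on the second, and $0$ on $I$. Both $c^*=c$ and $c^*=-c$ are consistent with these data. \pfend

\section{Main Results}

We begin with the static problem behind Problem~\ref{prob:est}. Its second part is the identification problem of \cite{Source}.

\begin{prob}\label{prob:id}
Given $\hat z$ and a set $\CC$ that contains the vector $c^*$ of \eqref{eq:data}, find $\hat c\in\CC$ and $I\subset[p]$ with $|I|=p-q$ such that $\|\hat c-c^*\|$ and $\|\hat z_I-c_I^*\|$ have bounds independent of the attack.
\end{prob}

The exhaustive search guesses all the attacked sensors. We will see that it suffices to guess a few intact ones, whose number depends only on $M$ and $\nu$, and to leave the rest to convex optimization.

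\subsection{Attack Identification with a Few Trusted Sensors}\label{subsec:id}

In this subsection, $\CC$ is closed, convex, and $2q$-Lipschitz redundant with constant $M$, and $c^*\in\CC$ and $\hat z$ satisfy \eqref{eq:data}. For a linear map $\Phi$, the set $\CC$ is its range. We suppose that $\bar c\in\R^\NN$ and $R>0$ are known with
\begin{equation}\label{eq:prior}
\|\bar c-c^*\|\le R .
\end{equation}
At the outset, one can take $\bar c=0$ and any bound $R$ on $\|c^*\|$. Define
\begin{equation}\label{eq:param}
T:=\lceil8\nu M^4\rceil,\qquad K:=2T+1,\qquad
\eta:=\frac{R}{2M^2},\qquad \tau:=\delta+M(2\delta+\eta).
\end{equation}

Readings that are evidently false are removed first. Let $\tilde z_i:=\hat z_i$ if $\|\hat z_i-\bar c_i\|\le R+\delta$, and $\tilde z_i:=\bar c_i$ otherwise. No intact reading is changed, so $\tilde z$ also satisfies \eqref{eq:data}. The sensors that disagree with a candidate $c$ form the set
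\[
V(c):=\{i\in[p]:\|\tilde z_i-c_i\|>\tau\}.
\]
For a set $J$ of {\it trusted} sensors and a set $E$ of {\it discarded} sensors, consider the convex program
\[
\PP(J,E):\qquad
\min_{c,\,w}\ \sum_{i\notin E}\|w_i\|_2^2\quad\text{subject to}\quad
c\in\CC,\quad\|c-\bar c\|\le R,\quad\|\tilde z-c-w\|\le\delta,\quad w_J=0 .
\]
Its feasible set is compact, so a solution exists whenever it is feasible. Any solution may be used below.

The programs are organized in a tree. Its nodes are labeled by trusted sets, and its root, at depth $0$, is $J=\emptyset$. A node $J$ is {\it processed} as follows.
\begin{enumerate}
\item[(i)] Solve $\PP(J,\emptyset)$. If it is infeasible, the node has no children. If its solution $(c,w)$ has $|V(c)|\le q$, output $c$.
\item[(ii)] Otherwise choose any $E\subset V(c)$ with $|E|=q+1$, and solve $\PP(\emptyset,E)$. If its solution $(c',w')$ has $|V(c')|\le q$, output $c'$.
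\item[(iii)] Otherwise the children of the node are the $q+1$ sets $J\cup\{j\}$, $j\in E$.
\end{enumerate}

\begin{thm}\label{thm:main}
Let $\CC$ be closed, convex, and $2q$-Lipschitz redundant with constant $M$, and let $c^*\in\CC$ satisfy \eqref{eq:data} and \eqref{eq:prior}.
\begin{enumerate}
\item Every output $\hat c$ of any node belongs to $\CC$ and satisfies
\begin{equation}\label{eq:halve}
\|\hat c-c^*\|\le R/2+2M(M+1)\delta .
\end{equation}
\item A randomized search obtains an output after solving at most $(2T+1)^T$ programs in expectation, where $T=\lceil8\nu M^4\rceil$.
\item A deterministic search obtains an output after solving at most $2^{O(T^2\log T)}\,p$ programs, with further work polynomial in this number.
\end{enumerate}
\end{thm}

The reason why $q$ disappears from the count is as follows. Redundancy makes $\CC$ rigid: to move one component of a point, one must move $2q+1$ components by at least a fraction $1/M$ of that amount. Trusting a single intact sensor that disagrees with the candidate therefore raises the optimal cost by an amount proportional to $q$. The cost of the true explanation is also proportional to $q$, so this can happen only a bounded number of times. An intact sensor in $E$ can be found by chance, unless nearly all of $E$ is attacked. In that case $E$ contains nearly the whole attack, and discarding it solves the problem.

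To make this precise, note that $\|\tilde z_i-c_i^*\|\le2R+\delta$ for every $i$. Put $w_i^*:=0$ for $i\in I_0$ and $w_i^*:=\frac{2R}{2R+\delta}(\tilde z_i-c_i^*)$ for $i\notin I_0$. Then $(c^*,w^*)$ is feasible for $\PP(J,E)$ whenever $J\subset I_0$. By \eqref{eq:norms} and \eqref{eq:param},
\begin{equation}\label{eq:true}
\|w_i^*\|_2^2\le4\nu R^2=16\nu M^4\eta^2\le2T\eta^2\qquad\text{for } i\notin I_0 .
\end{equation}
The next two lemmas treat trusting and discarding, respectively.

\begin{lem}\label{lem:trust}
Let $J\subset I_0$, let $(c,w)$ solve $\PP(J,\emptyset)$, and let $j\in V(c)\cap I_0$. Then every solution $(c',w')$ of $\PP(J\cup\{j\},\emptyset)$ satisfies
\[
\|w'\|_2^2\ge\|w\|_2^2+(2q+1)\eta^2 .
\]
\end{lem}

{\it Proof:} Since $w_j'=0$, we have $\|\tilde z_j-c_j'\|\le\delta$, whereas $\|\tilde z_j-c_j\|>\tau$. Hence $\|c-c'\|>\tau-\delta=M(2\delta+\eta)$. By Lemma~\ref{lem:basic}.1, at least $2q+1$ indices satisfy $\|c_i-c_i'\|>2\delta+\eta$. Both $c+w$ and $c'+w'$ are within $\delta$ of $\tilde z$, so $\|w_i-w_i'\|>\eta$ at each of these indices. It follows from \eqref{eq:norms} that $\|w'-w\|_2^2\ge(2q+1)\eta^2$.

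The segment from $(c,w)$ to $(c',w')$ is feasible for $\PP(J,\emptyset)$ because $\CC$ is convex. The optimality of $(c,w)$ then gives $w^\top(w'-w)\ge0$. Therefore $\|w'\|_2^2\ge\|w\|_2^2+\|w'-w\|_2^2$. \pfend

\begin{lem}\label{lem:discard}
Let $|E|=q+1$ and $|E\cap I_0|\le(q+1)/K$. Then every solution $(c,w)$ of $\PP(\emptyset,E)$ satisfies $|V(c)|\le q$.
\end{lem}

{\it Proof:} Let $k:=|E\cap I_0|$, so that $k\ge1$. The set $E$ contains $q+1-k$ attacked sensors, and at most $k-1$ attacked sensors lie outside it. By \eqref{eq:true}, the optimal cost is at most $2T(k-1)\eta^2$. Thus at most $2T(k-1)$ indices outside $E$ have $\|w_i\|>\eta$. Delete these indices, the set $E$, and the attacked sensors outside $E$. The number of deleted indices is at most
\[
2T(k-1)+(q+1)+(k-1)=q+1+Kk-K\le2q+2-K\le2q .
\]
Each remaining index satisfies
\[
\|c_i-c_i^*\|\le\|c_i+w_i-\tilde z_i\|+\|w_i\|+\|\tilde z_i-c_i^*\|\le2\delta+\eta .
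\]
By \eqref{eq:red}, $\|c-c^*\|\le M(2\delta+\eta)=\tau-\delta$. Hence no intact sensor belongs to $V(c)$. \pfend

For the deterministic search we use a consequence of the sparsification theorem of Batson, Spielman, and Srivastava. For a vertex set $S$ in a weighted graph, $\cut(S)$ denotes the total weight of the edges with exactly one end in $S$.

\begin{prop}[\cite{BSS}]\label{prop:bss}
There is an absolute constant $C_0\ge1$ with the following property. Given $\epsilon\in(0,1)$ and an undirected graph with $N$ vertices and positive edge weights, one can select and positively reweight at most $C_0N/\epsilon^2$ of its edges so that the new cuts satisfy $\cut(S)\le\cut'(S)\le(1+\epsilon)\cut(S)$ for all $S$. This is done deterministically, in time polynomial in $N$ and $1/\epsilon$.
\end{prop}

{\it Proof of Theorem~\ref{thm:main}:}
1) An output has $|V(\hat c)|\le q$. Lemma~\ref{lem:basic}.2, applied to $\tilde z$, bounds its error by $M(\tau+\delta)$, which equals the right-hand side of \eqref{eq:halve}.

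For the other two statements, call a node $J$ {\it clean} if $J\subset I_0$. The root is clean, and the tree has two properties.
\begin{enumerate}
\item[(A)] If a clean node gives no output, then it has $q+1$ children, and more than a fraction $1/K$ of them are clean.
\item[(B)] There is no clean node at depth $T$.
\end{enumerate}
Property (A) follows from the feasibility of $(c^*,w^*)$ and Lemma~\ref{lem:discard}. For (B), consider a clean node $J$ at depth $d$. Its ancestors are clean, so Lemma~\ref{lem:trust} shows that the optimal cost of $\PP(J,\emptyset)$ is at least $d(2q+1)\eta^2$. By \eqref{eq:true}, this cost is at most $2qT\eta^2$. Hence $d<T$. Together, (A) and (B) imply that every clean node at depth $T-1$ gives an output.

2) Start at the root. Process the current node and, if there is no output, move to a uniformly chosen child. Restart from the root if the node has no children or has depth $T-1$. One descent solves at most $2T$ programs and makes at most $T-1$ choices. By (A) and (B), it gives an output with probability at least $K^{-(T-1)}$. The expected number of programs is therefore at most $2TK^{T-1}<K^T$.

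3) Let $\epsilon:=(3K)^{-T}$. At depth $d$ we keep a list of $N_d$ nodes, with positive weights that sum to one. The first list consists of the root. All nodes of the list are processed, and the search stops if any of them gives an output.

Otherwise, form a bipartite graph with the nodes of the list on one side and the $p$ sensors on the other. A node $J$ of weight $\omega$ is joined to sensor $j$ by an edge of weight $\omega/(q+1)$ whenever $J\cup\{j\}$ is its child. The total edge weight is at most one. Apply Proposition~\ref{prop:bss}. The children that correspond to the selected edges form the next list, and the new edge weights are normalized to sum to one.

We claim that, as long as the search has not stopped and $d\le T$, the clean nodes of the list at depth $d$ have total weight $\kappa_d\ge(3K)^{-d}$. This holds for $d=0$. Suppose that it holds for some $d<T$ and that no output occurs at that depth. Let $G$ be the set of clean nodes in the list. The edges between $G$ and $I_0$ correspond to clean children, and by (A) their weight is at least $\kappa_d/K$. This weight equals
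\[
\tfrac12\bigl(\cut(G)+\cut(I_0)-\cut(G\cup I_0)\bigr).
\]
In the sparsified graph, the first two cuts are no smaller, and the third is larger by at most $\epsilon$. The total edge weight is itself a cut, namely $\cut([p])$, so it becomes at most $1+\epsilon\le2$. Consequently,
\[
\kappa_{d+1}\ge\frac12\Bigl(\frac{\kappa_d}{K}-\frac\epsilon2\Bigr)
\ge\frac12\Bigl(3-\frac12\Bigr)(3K)^{-(d+1)}\ge(3K)^{-(d+1)} ,
\]
which proves the claim. Since $\kappa_T>0$ would contradict (B), an output occurs at a depth less than $T$.

Finally, $N_{d+1}\le C_0(N_d+p)/\epsilon^2$ gives $N_d\le p\,(2C_0/\epsilon^2)^d$. At most $2Tp\,(2C_0/\epsilon^2)^T=2^{O(T^2\log T)}p$ programs are solved. \pfend

We call one application of Theorem~\ref{thm:main} a {\it round}. Repeating it solves Problem~\ref{prob:id}.

\begin{cor}\label{cor:rounds}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{enumerate}
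\item After $s\ge1$ rounds, one obtains $\hat c\in\CC$ with
\begin{equation}\label{eq:final}
\|\hat c-c^*\|\le\varepsilon_s:=2^{-s}R+4M(M+1)\delta .
\end{equation}
The set $I$ of the $p-q$ indices with the smallest $\|\hat z_i-\hat c_i\|$ satisfies $\|\hat z_I-c_I^*\|\le2\varepsilon_s+\delta$.
\item Suppose that $\CC$ is the range of a given rational matrix, that the infinity norm is used, and that the integers $M$ and $\nu$ are fixed. For rational $\hat z,\delta,\bar c,R$, and $\varepsilon>0$, the error $4M(M+1)\delta+\varepsilon$ is achieved deterministically in time polynomial in the bit length of the input.
\end{enumerate}
\end{cor}

{\it Proof:} 1) Use the output of each round, with the bound \eqref{eq:halve}, as the pair $(\bar c,R)$ of the next. Summing the geometric series gives \eqref{eq:final}. At least $p-q$ indices satisfy $\|\hat z_i-\hat c_i\|\le\varepsilon_s+\delta$, so all those in $I$ do.

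2) The programs are convex quadratic programs with linear constraints, which can be solved exactly in polynomial time \cite{KTK}. Processing every node of depth less than $T$ requires at most $2T(q+1)^T$ of them, which is polynomial as $T$ is fixed. To keep the numbers short, use the radius $R_s:=\varepsilon_s+\varepsilon/2$ in round $s=0,1,\dots$. By \eqref{eq:halve}, the output of that round has error at most $R_{s+1}-\varepsilon/4$. Its entries can therefore be rounded to multiples of $\varepsilon/4$ before it serves as the next center. The required error is reached once $2^{-s}R\le\varepsilon/2$. \pfend

\begin{rem}
Some geometric condition on $\CC$ is to be expected. Every binary code of minimum distance $2q+1$ is $2q$-Lipschitz redundant with $M=1$. An efficient method for arbitrary sets would thus decode all binary linear codes up to half their minimum distance, for which no efficient algorithm is known.
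\end{rem}

\subsection{Resilient State Estimation}\label{subsec:est}

If $\Phi$ is linear and injective, and a bound on the state is known, Problem~\ref{prob:est} is solved for fixed $M$ and $\nu$ by Corollary~\ref{cor:rounds} and the equation $\Phi(\hat x)=\hat c$. The image of a nonlinear map is in general not convex. Its tangent spaces are, and they inherit the constant $M$. We use this fact under the following assumption.

\begin{asm}\label{asm:smooth}
There are a set $\XX\subset\R^n$ and positive constants $M,\ell,L,\beta,\lambda,\rho$ with the following properties.
\begin{enumerate}
\item On $\XX$, the map $\Phi$ is differentiable and $2q$-Lipschitz redundant with constant $M$, and for all $x,x'\in\XX$,
\begin{gather}
\ell^{-1}\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le L\|x-x'\|,\label{eq:bilip}\\
\|\Phi(x')-\Phi(x)-D\Phi(x)(x'-x)\|\le\beta\|x'-x\|^2 .\label{eq:taylor}
\end{gather}
\item For all $t\ge t_0$, the vector field $f+gu(t)$ is $\lambda$-Lipschitz on $\XX$, and $\XX$ contains the closed ball of radius $2\rho$ centered at $x(t)$.
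\item With $\Gamma:=4M(M+1)\ell$, the radius satisfies $\rho\le1/(4\Gamma\beta)$.
\end{enumerate}
\end{asm}

The third item is met by decreasing $\rho$. The first two hold on a small compact neighborhood of any compact set containing the trajectory, provided that $f$, $g$, and $\Phi$ are smooth, $u$ is bounded, and each $\Phi_I$ with $|I|=p-2q$ is an injective immersion on that set. The last condition is the redundant observability of \cite{Kim19}.

The estimator is updated at the times $t_k:=t_0+k\Delta$, where $\Delta>0$ satisfies $e^{\lambda\Delta}\le3/2$. It starts from a point $\bar x_0$ and uses the radii
\begin{equation}\label{eq:radii}
\rho_0:=\rho,\qquad\rho_{k+1}:=\tfrac34\rho_k+\tfrac32\Gamma\delta .
\end{equation}
At time $t_k$, it performs $s:=\lceil\log_2(4\ell L)\rceil$ rounds on the data $\hat z(t_k)$, with
\[
\CC=\CC_k:=\{\Phi(\bar x_k)+D\Phi(\bar x_k)(x-\bar x_k):x\in\R^n\},\qquad
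\bar c=\Phi(\bar x_k),\qquad R=L\rho_k,
\]
and with $\delta+\beta\rho_k^2$ in place of $\delta$. The estimate $\hat x(t_k)$ is the point $x$ that corresponds to the output $\hat c\in\CC_k$. On $[t_k,t_{k+1})$, the estimate follows the model $\dot{\hat x}=f(\hat x)+g(\hat x)u$, and $\bar x_{k+1}$ is its left limit at $t_{k+1}$.

\begin{thm}\label{thm:nonlinear}
Let Assumptions~\ref{asm:obs} and~\ref{asm:smooth} hold. Suppose that $\delta\le\rho/(6\Gamma)$ and $\|\bar x_0-x(t_0)\|\le\rho$. Then, for every attack on at most $q$ sensors,
\begin{equation}\label{eq:track}
\|\hat x(t)-x(t)\|\le(3/4)^{k+1}\rho+24M(M+1)\ell\delta
\qquad\text{for } t\in[t_k,t_{k+1}),\ k\ge0 .
\end{equation}
Each update solves at most $s(2T+1)^T$ convex programs in expectation, or at most $s\,2^{O(T^2\log T)}p$ deterministically.
\end{thm}

The estimator evaluates $\Phi$ and its Jacobian at one point per update. It needs no left inverse of $\Phi$, no Lipschitz extension, and no grid on the state space. The numbers $n$, $p$, and $q$ affect the admissible noise and initial error only through the constants of Assumption~\ref{asm:smooth}.

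{\it Proof of Theorem~\ref{thm:nonlinear}:}
Since $6\Gamma\delta\le\rho$, the recursion \eqref{eq:radii} gives $0<\rho_k\le\rho$ and $\rho_k\le(3/4)^k\rho+6\Gamma\delta$. We show by induction that $\|\bar x_k-x(t_k)\|\le\rho_k$. This is assumed for $k=0$.

Suppose that it holds for $k$. Then $\bar x_k$ is an interior point of $\XX$. For $\xi\in\R^n$, apply \eqref{eq:red} and \eqref{eq:bilip} to the states $\bar x_k+\theta\xi$ and $\bar x_k$, divide by $\theta$, and let $\theta\downarrow0$. This shows that $\CC_k$ is $2q$-Lipschitz redundant with constant $M$, and that
\begin{equation}\label{eq:jac}
\ell^{-1}\|\xi\|\le\|D\Phi(\bar x_k)\xi\|\le L\|\xi\| .
\end{equation}
In particular, $\hat x(t_k)$ is uniquely determined by $\hat c$.

Let $c^*:=\Phi(\bar x_k)+D\Phi(\bar x_k)(x(t_k)-\bar x_k)\in\CC_k$. By \eqref{eq:jac}, it satisfies \eqref{eq:prior} with $R=L\rho_k$. By Assumption~\ref{asm:obs} and \eqref{eq:taylor}, it satisfies \eqref{eq:data} with the noise level $\delta+\beta\rho_k^2$. Corollary~\ref{cor:rounds}.1 and \eqref{eq:jac} now give
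\[
\|\hat x(t_k)-x(t_k)\|\le2^{-s}\ell L\rho_k+\Gamma(\delta+\beta\rho_k^2)\le\tfrac12\rho_k+\Gamma\delta ,
\]
because $2^{-s}\ell L\le1/4$ and $\Gamma\beta\rho_k\le1/4$.

For $t\in[t_k,t_{k+1})$, the estimate lies in $\XX$ as long as its error is at most $2\rho$. During that time, Gr\"onwall's inequality gives
\[
\|\hat x(t)-x(t)\|\le\tfrac32\bigl(\tfrac12\rho_k+\Gamma\delta\bigr)=\rho_{k+1}\le\rho .
\]
The error therefore never reaches $2\rho$, and the bound holds on the whole interval and for its left limit at $t_{k+1}$. This completes the induction and proves \eqref{eq:track}. The number of programs follows from Theorem~\ref{thm:main}. \pfend

\begin{rem}
The point $\bar x_0$ may be a known operating point. If none is known, one exhaustive search at time $t_0$ supplies it: Proposition~\ref{prop:gain}.1 and \eqref{eq:bilip} give an error of at most $2M\ell\delta\le\rho$. We do not claim that this initialization is efficient. However, no later action of the attacker can force it to be repeated.
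\end{rem}

\subsection{Limit of Polynomial-Time Estimation}\label{subsec:hard}

The gain is $2M$ in Proposition~\ref{prop:gain} and of order $M^2$ in Corollary~\ref{cor:rounds}. We now show that this loss is inherent.

Fix an integer $M>32$. An {\it $M$-instance} consists of a plant $\dot x=0$, $y=\Phi x+a+v$ with scalar sensors, the numbers $q$ and $\delta>0$, and a reading $\hat z$, all rational, such that
\begin{itemize}
\item the matrix $\Phi$ is $2q$-Lipschitz redundant with constant $M$, and $\|x\|\le\|\Phi x\|\le4\|x\|$ for all $x$;
\item the true state has $\|x\|\le M$, and \eqref{eq:data} holds with $c^*=\Phi x$.
\end{itemize}
The noise and the attack may be constant in time, so nothing is gained from a longer observation. Corollary~\ref{cor:rounds}.2 applies to all $M$-instances, with $\nu=1$.

An answer is called {\it accurate} if it is an estimate of $x$ or of $\Phi x$ with error less than $M^2\delta/16$, or a set $I$ with $|I|=p-q$ and $\|\hat z_I-(\Phi x)_I\|<M^2\delta/16$. Since $M>32$, the exhaustive search always gives an accurate estimate.

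\begin{thm}\label{thm:hard}
Fix an integer $M>32$.
\begin{enumerate}
\item If a polynomial-time algorithm gives an accurate answer on every $M$-instance, then $\mathrm P=\mathrm{NP}$. If a randomized one does so with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.
\item Suppose that, for every $(\Phi,q,\delta)$ and every bit length of $\hat z$, some Boolean circuit maps $\hat z$ to an accurate answer on all the corresponding $M$-instances, and that its size is bounded by one polynomial in the bit length of the instance. Then any two disjoint languages in $\mathrm{NP}$ are separated by circuits of polynomial size. In particular, integers can be factored by circuits of polynomial size.
\end{enumerate}
\end{thm}

The second statement places no limit on the effort spent in designing the circuit. It therefore covers offline decompositions of any kind. The proof uses the factor $M$ twice. A Boolean vector of amplitude of order $M\delta$ is hidden in the noise of the sensors that make it redundant. One bit, which is hard to find without that vector, is then amplified by a second factor of order $M$.

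A {\it Boolean system} is a finite list of equations $\sum_{k\in S}\xi_k=b$, with $1\le|S|\le3$ and $b\in\{0,1\}$, in an unknown $\xi\in\{0,1\}^m$. Such equations can describe any Boolean circuit. Negation is $\xi_1+\xi_1'=1$, and the relation $\xi_3=\xi_1\xi_2$ holds exactly when
\[
\xi_3+\xi_4+\xi_1'=1,\qquad\xi_3+\xi_5+\xi_2'=1,\qquad\xi_4+\xi_5+\xi_6=1
\]
can be solved for auxiliary unknowns $\xi_4,\xi_5,\xi_6$, where primes denote negations. By the Cook--Levin theorem \cite{AB}, solvability of Boolean systems is NP-complete. For the same reason, for every language in NP and every $r$, there is a Boolean system of size polynomial in $r$ such that the first $r$ entries of its solutions range exactly over the words of length $r$ in the language.

The {\it forms} of a Boolean system are the affine functions $\xi_k$ and $\xi_k-1$ for each $k$, and $\sum_{k\in S}\xi_k-b$ for each equation. Each form is written $\gamma^\top\xi-b$. At a solution, exactly $m$ forms are nonzero.

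Let $\varphi^0$ and $\varphi^1$ be Boolean systems with $m$ unknowns each, and let $0\le r\le m$. Call them {\it incompatible} if there are no solutions of $\varphi^0$ and of $\varphi^1$ that agree in their first $r$ entries. For $r=0$, this means that at least one system has no solution. Set
\[
\mu:=M/4,\qquad q:=2m+1,\qquad\delta:=1/(2\mu).
\]
The state is $x=(x_0,\xi^0,\xi^1)\in\R\times\R^m\times\R^m$. The following table defines the matrix $\Phi$ and, for each word $\alpha\in\{0,1\}^r$, a reading $\hat z(\alpha)$. The index $\sigma$ ranges over $\{0,1\}$.

\begin{center}
\begin{tabular}{llll}
\hline
Type & Sensors & Measured value & Reading\\
\hline
(a) & $2m+2$ copies & $x_0$ & $\mu$ for half of them, $0$ for the rest\\
(b) & one for each form of $\varphi^\sigma$ & $\gamma^\top\xi^\sigma-b\,x_0/\mu$ & $0$ if $\sigma=0$, and $-b$ if $\sigma=1$\\
(c) & one for each $k\le r$ & $\xi_k^0-\xi_k^1$ & $\alpha_k$\\
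(d) & $2q+1$ copies for each $\sigma$ and $k$ & $\xi_k^\sigma/\mu$ & $\delta$ if $\sigma=0$, and $-\delta$ if $\sigma=1$\\
\hline
\end{tabular}
\end{center}

\begin{lem}\label{lem:gadget}
Let $\varphi^0$ and $\varphi^1$ be incompatible. If $\varphi^0$ has a solution that begins with $\alpha$, then $(\Phi,q,\delta,\hat z(\alpha))$ is an $M$-instance with $x_0=\mu$. If $\varphi^1$ has such a solution, it is an $M$-instance with $x_0=0$.
\end{lem}

{\it Proof:} Every coordinate of $x$ is measured by a sensor of type (a) or (b), and every row of $\Phi$ has absolute sum at most $4$. Hence $\|x\|\le\|\Phi x\|\le4\|x\|$.

To verify redundancy, take any $x$ and put
\[
\theta:=x_0/\mu,\qquad B:=\max\{\|\xi^0\|,\|\xi^1\|\},\qquad\omega:=\max\{|\theta|/4,\,B/\mu\}.
\]
Since $\mu\ge4$,
\[
\|\Phi x\|\le\max\{\mu|\theta|,\,3B+|\theta|\}\le\max\{4\mu,\,3\mu+4\}\,\omega=M\omega .
\]
By linearity, \eqref{eq:red} follows once we show that $2q+1$ entries of $\Phi x$ have magnitude at least $\omega$. The sensors of type (d) supply $2q+1$ entries of magnitude $B/\mu$. It remains to find $2q+1$ entries of magnitude at least $|\theta|/4$ when $\theta\ne0$. By scaling, we may assume $\theta=1$.

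For each $\sigma$ and $k$, select one of the two sensors $\xi_k^\sigma$ and $\xi_k^\sigma-1$ whose magnitude is at least $1/2$. This gives $2m$ sensors. Suppose that all other sensors of types (b) and (c) have magnitude less than $1/4$. Then each $\xi_k^\sigma$ is at distance less than $1/4$ from $0$ or $1$. Round it to that value. The value of a sensor that belongs to an equation, or is of type (c), changes by less than $3/4$. It thus becomes an integer of magnitude less than $1$, that is, zero. The rounded vectors solve $\varphi^0$ and $\varphi^1$ and agree in their first $r$ entries, which contradicts incompatibility. Hence at least $2m+1$ sensors of types (b) and (c) have magnitude at least $1/4$. With those of type (a), the count is $4m+3=2q+1$.

Now let $\xi$ be a solution of $\varphi^0$ that begins with $\alpha$, and take $x=(\mu,\xi,0)$. The readings of type (d) are within $\delta$ of their true values. All other readings are exact, except for $m+1$ of type (a) and the $m$ of type (b) that correspond to the nonzero forms of $\varphi^0$. These $q$ sensors are declared attacked. If instead $\xi$ solves $\varphi^1$ and begins with $\alpha$, take $x=(0,0,-\xi)$. The same statements hold, with the $m$ nonzero forms of $\varphi^1$. In both cases $\|x\|\le M$. \pfend

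{\it Proof of Theorem~\ref{thm:hard}:}
In the instances above, $M^2\delta/16=\mu/2$. Any accurate answer yields a number at distance less than $\mu/2$ from $x_0$. For an estimate of $x$ or $\Phi x$, this is one of its entries. A set $I$ with $|I|=p-q$ contains one of the $q+1$ sensors of type (a), and we take its reading. An accurate answer therefore tells whether $x_0=\mu$ or $x_0=0$.

1) Let $\varphi$ be a Boolean system with $m$ unknowns. For $k=1,\dots,m$, do the following. Let $\varphi^\sigma$ be the current system with the equation $\xi_k=\sigma$ added. Run the algorithm on the construction with $r=0$, stopping it if it exceeds its time bound. Continue with $\varphi^0$ if the answer indicates $x_0=\mu$, and with $\varphi^1$ in all other cases.

Suppose that the current system is solvable. If both $\varphi^0$ and $\varphi^1$ are solvable, the choice does not matter. If exactly one is, they are incompatible, Lemma~\ref{lem:gadget} applies, and the solvable one is chosen. Solvability is thus preserved at every step. After $m$ steps all unknowns are fixed, and substituting them decides whether $\varphi$ is solvable. For a randomized algorithm, each choice is made by a majority of $O(\log(2m))$ independent runs. The final substitution rules out false positives.

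2) Given two disjoint languages in NP and a length $r$, take Boolean systems $\varphi^0$ and $\varphi^1$ of polynomial size that describe their words of length $r$. Add unused unknowns so that both have the same $m$. The systems are incompatible, and $(\Phi,q,\delta)$ does not depend on the word $\alpha$. By Lemma~\ref{lem:gadget}, feeding $\hat z(\alpha)$ to the circuit for this plant tells which language contains $\alpha$, whenever one of them does. Applied to a language in $\mathrm{NP}\cap\mathrm{coNP}$ and its complement, this gives circuits of polynomial size for that language. The question whether an integer has a prime factor below a given bound is such a language \cite{AB}, and factoring reduces to it by bisection. \pfend

\section{Example}\label{sec:ex}

Consider a connected simple graph on $n$ vertices in which every vertex has degree $d\ge2$. Vertex $j$ holds the state $x_j$, and the dynamics are arbitrary and Lipschitz. Each edge $\{j,k\}$ with $j<k$ carries the two sensors
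\[
h_{jk}^\pm(x)=x_j\pm x_k+\tfrac18\sin x_j\sin x_k .
\]
Thus $p=nd$. We take $\Phi=h$, $\XX=\R^n$, and $q=d-1$. No larger $q$ can be tolerated, because a change in one state affects only $2d$ sensors.

Let $\xi=x-x'$, and choose $j$ with $|\xi_j|=\|\xi\|$. Consider first the linear parts of the sensors. If $|\xi_k|\le\|\xi\|/2$ for every neighbor $k$ of $j$, all $2d$ sensors at $j$ change by at least $\|\xi\|/2$. Otherwise, take a neighbor $k$ with $|\xi_k|>\|\xi\|/2$. Each of the $2d-1$ edges that meet $j$ or $k$ then has a sensor that changes by at least $\|\xi\|/2$. In both cases there are $2q+1$ such sensors. The nonlinear term is $\frac18$-Lipschitz, and its second derivative along $\xi$ is at most $\frac14\|\xi\|^2$ in magnitude. Assumption~\ref{asm:smooth}.1 therefore holds with
\[
M=17/3,\qquad L=17/8,\qquad\ell=8/7,\qquad\beta=1/8
\]
for all $n$ and $d$. The expected number of programs per update in Theorem~\ref{thm:nonlinear} is bounded by one constant for the whole family. Without the sine terms, $M=4$, and Corollary~\ref{cor:rounds} applies from any bound on the state.

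Grouping the sensors brings little here. Suppose that a $2q$-redundant group in the sense of \cite{Source} contains a sensor at vertex $j$ with a nonconstant projection. Varying $x_j$ alone shows that at least $2d-1$ of the $2d$ sensors at $j$ belong to the group, with nonconstant projections. The same then holds at each neighbor of $j$, and by connectivity at every vertex. The group has at least $n(2d-1)/2\ge3p/4$ members. On the complete graph, enumerating its subsets takes $n^{\Omega(n)}$ cases.

\section{Conclusion}\label{sec:con}

The constant $M$ of Lipschitz redundancy controls both the accuracy and the cost of resilient state estimation. When it is bounded, the search over sensor subsets can be replaced by a bounded expected number of convex programs per round. This holds globally for linear systems, and after initialization for smooth, redundantly observable nonlinear systems with small noise. The noise gain rises from order $M$ to order $M^2$, and no polynomial-time method avoids this in the worst case unless $\mathrm P=\mathrm{NP}$. We have not determined how slowly the cost can grow with $M$. It also remains open which nonlinear systems admit an efficient initialization.

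\end{document}
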